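# The Minimax Regret of Synthetically Controlled Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment on one large unit, such as a city, pays for every period spent on the worse treatment. Farias, Moallemi, Peng and Zheng (2022) studied this cost when the unit shares $r$ latent factors with $n$ untreated donors. They obtained regret $O(r\sqrt T\log T)$ over $T$ periods when $n=\Omega(T)$. We determine the minimax regret of their model as a function of all its parameters, up to universal constant factors and an additive term of order $(\log\log T)^3$ times the effect size. Under their boundedness assumption the answer is $\Theta(\sqrt T)$, for every rank and without the condition $n=\Omega(T)$. In general it contains a term proportional to $(T/n)^{1/4}$, which is the price of not knowing the donors' loadings. One design, given neither the horizon nor any model parameter, attains the bound. It also has logarithmic regret at any fixed effect, with a coefficient of optimal order when the effect is at most the noise level.

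## 1 Introduction

Platforms often test a change on a whole market, because users in the same market influence one another. The outcome of a market moves with demand, weather and season, and these movements can be much larger than the effect under study. Synthetic control (Abadie et al., 2010) removes them by comparing the treated market with untreated ones exposed to the same forces. Since a whole market bears the cost of a poor treatment, the experimenter would also like to settle on the better option quickly.

Farias et al. (2022) formulated this as a bandit problem and proposed Synthetically Controlled Thompson Sampling (SCTS). Their regret bound grows linearly with the number of latent factors and asks for a donor pool as large as the horizon. This paper shows that neither feature is inherent to the problem, and identifies the costs that are.

### 1.1 The Cost of a Synthetic Control

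*Optimal Regret.* We give matching upper and lower bounds in terms of the horizon, the number of donors, the rank, the noise level, and the sizes of the factors, the loadings and the effect. The rank enters only through a start-up cost that does not grow with the horizon.

*A Design with No Inputs.* Our design, *Synthetically Controlled Auditing* (SCA), randomizes treatment within blocks of epochs. It removes a fixed fraction of each block's principal components, whatever the rank may be. It then follows the action that looks better, for a time proportional to the evidence in its favor, and renews that evidence through rare random deviations.

*Inference.* The same randomization gives finite-sample confidence intervals for effects of either sign.

### 1.2 Related Literature

*Synthetic Control and Adaptive Designs.* The model and the regret criterion are those of Farias et al. (2022), the closest earlier work. Agarwal et al. (2023) analyze principal component regression on adaptively collected panels, for the different problem of assigning interventions across units. Chen (2023) treats synthetic control as online regression and bounds its prediction error.

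*Bandits with a Changing Baseline.* Randomization can cancel an arbitrary action-independent shift in rewards (Greenewald et al., 2017; Krishnamurthy et al., 2018). For two arms and bounded shifts, Kim et al. (2025) obtain both $\tilde O(\sqrt T)$ and logarithmic regret. These results already improve on SCTS, and are the strongest earlier bounds we know of that apply directly here. They ignore the donors, so they scale with the full size of the baseline.

Loss predictors (Wei and Luo, 2018; Wei et al., 2020) and control variates (Verma and Hanawal, 2021) replace that scale by a residual one. The former leave open how small the prediction error can be made. The latter assume stationary auxiliary data with known means.

*Sources of Our Tools.*

- Randomization tests on residuals are developed by Rosenbaum (2002).
- Fitting too many factors is studied by Moon and Weidner (2015), and shrinking a fixed fraction of a spectrum by Ćevid et al. (2020).
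- Centering a Gram matrix to obtain fourth-root perturbation scales is familiar from Cai and Zhang (2018).
- Our block lengths are built from products of e-values (Vovk and Wang, 2021). Evidence also governs when an arm is revisited in the stationary bandit algorithms of Honda and Takemura (2010) and arXiv:2612.15875.
- Our lower bounds use Le Cam's method, the cosine prior from van Trees arguments (Tsybakov, 2009), and changes of measure as in Lai and Robbins (1985) and Bubeck et al. (2013).

## 2 Model

At epoch $t$ the experimenter chooses $a_t\in\{0,1\}$ and then observes

$$
y^0_t=\tau^*a_t+\langle\lambda^*,z_t\rangle+\epsilon^0_t,
\qquad
y^i_t=\langle\lambda^i,z_t\rangle+\epsilon^i_t\quad(1\le i\le n).
$$

The effect $\tau^*$, the factors $z_t\in\mathbb R^r$ and the loadings $\lambda^*,\lambda^i\in\mathbb R^r$ are deterministic and unknown. The noise variables are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$. Any number of untreated epochs may precede epoch 1. Let $\Lambda\in\mathbb R^{n\times r}$ have rows $\lambda^i$, where $1\le r\le n$.

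**Assumption 2.1.** $\Lambda^\top\Lambda=nI_r$, $\|\lambda^*\|\le L$, and $\|z_t\|\le B$ for every $t$, where $B,L>0$.

The first condition is the normalization of Farias et al. They take $B$, $\sigma$ and $|\tau^*|$ bounded and $L=O(\sqrt r)$. Their $r$ is the rank of the $n\times T$ mean donor matrix, so $r\le\min(n,T)$. We call this the *standard regime*. Our theorems allow arbitrary parameter values.

Norms are Euclidean or spectral. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.1 Designs and Regret

A design selects $a_t$ from all earlier observations and an independent random seed. Its regret is

$$
R(T)=|\tau^*|\;\mathbb E\,\#\bigl\{1\le t\le T:\ a_t\ne\mathbf 1\{\tau^*\ge0\}\bigr\}.
$$

The minimax regret is the infimum over designs of the supremum of $R(T)$ over instances satisfying Assumption 2.1 and $|\tau^*|\le\Delta$.

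### 2.2 Results

**Theorem (Informal).** *Provided $\Delta$ is at most of order $\sigma\sqrt T/(\log\log T)^3$, the minimax regret has order*

$$
\min\left\{\Delta T,\ \ \sigma\sqrt T
+L\min\left\{B\sqrt T,\ \sigma\Bigl(\frac Tn\Bigr)^{1/2}+\sigma\Bigl(\frac Tn\Bigr)^{1/4}\right\}
+\min\{BL,\Delta r\}\right\},
$$

*and SCA attains it.*

To interpret the terms, consider an oracle who knows the ideal donor weights $\Lambda\lambda^*/n$. Subtracting that synthetic control leaves noise of variance $\sigma^2(1+\|\lambda^*\|^2/n)$, which accounts for $\sigma\sqrt T$ and $L\sigma(T/n)^{1/2}$. Ignoring the donors costs $LB\sqrt T$.

The remaining terms are learning costs. The term $\min\{BL,\Delta r\}$ comes from not knowing $\lambda^*$, and $L\sigma(T/n)^{1/4}$ from not knowing $\Lambda$. The latter can change the exponent of $T$. If $r=B=\sigma=\Delta=1$, $n=T^2$ and $L=T$, the oracle faces variance at most 2, yet the minimax regret is $\Theta(T^{3/4})$.

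In the standard regime, with $\sigma$ constant, the comparison with earlier bounds is as follows.

| Guarantee | Donors | Worst case | Fixed effect of size $\delta\le\sigma$, as $T\to\infty$ |
|---|---|---|---|
| Farias et al. (2022) | $n=\Omega(T)$ | $O(r\sqrt T\log T)$ | no separate bound |
| Kim et al. (2025), rescaled | unused | $\tilde O(\sqrt{rT})$ | $\tilde O(r/\delta)$ |
| This paper | any $n\ge r$ | $\Theta(\sqrt T)$ | $\Theta(\log T/\delta)$ |

The appendix of Farias et al. also covers $n<T$, with a further factor of order $T/n$.

## 3 Synthetically Controlled Auditing

SCA runs in stages, and each stage is a sequence of blocks. We describe a block first.

**Blocks.** A block consists of $M$ consecutive epochs, where $M$ is a multiple of 4. One action, fixed before the block starts, is taken with probability $p\le1/2$, independently at each epoch. The other action is taken otherwise. Let $a,y\in\mathbb R^M$ be the block's actions and treated outcomes, and let $Y\in\mathbb R^{n\times M}$ be its donor outcomes.

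**Removing the Factors.** Take the top $M/4$ eigenvectors of $Y^\top Y$, breaking ties by a fixed measurable rule. Let $P$ be the orthogonal projection onto the vectors orthogonal to these and to the all-ones vector $\mathbf 1$. Then

$$
P\mathbf 1=0,\qquad \operatorname{tr}P\ge 3M/4-1\ge M/2.
$$

**Measuring Evidence.** With the convention $0/0=0$, define

$$
S(\theta)=\frac{\langle a,P(y-\theta a)\rangle}{\sqrt{p(1-p)}\,\|P(y-\theta a)\|},
\qquad S=S(0).
\tag{1}
$$

**Stages.** For $m=4,8,16,\dots$ in turn, stage $m$ proceeds as follows. Here $S_j$ is the statistic $S$ of its $j$th block.

1. Run block 0 with $M_0=m$ and $p_0=1/2$. If $S_0\ge0$, set $s=1$ and call action 1 the *leader*. Otherwise set $s=-1$ and call action 0 the leader. Put $W_0=1$ and $W_1=\lfloor e^{S_0^2/4}\rfloor$.

2. For $j=1,2,\dots$, as long as $W_j\ge1$, run a block of length $M_j$ in which the other action has probability $p_j$, and update $W$:
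$$
M_j=mW_j,\qquad p_j=\frac1{2(j+1)^2W_j},\qquad
W_{j+1}=\Bigl\lfloor \tfrac12W_j\,(sS_j)_+^2\Bigr\rfloor .
$$

3. When $W_j=0$, end the stage.

We call a departure from the leader an *audit*. Block $j\ge1$ has $p_jM_j=m/(2(j+1)^2)$ audits in expectation, however long it is. The main computation is one eigendecomposition per completed block.

### 3.1 Discussion: Excess Components and Sparse Audits

**Excess Components.** The assignments in a block are independent of $P$. Discarding a quarter of the dimensions therefore loses only a constant fraction of the treatment signal. In exchange, we need neither the rank nor a spectral gap.

**Sparse Audits.** Without audits, block 0 alone would have to justify following the leader until epoch $T$. In our analysis this would multiply $BL$ by $\sqrt{\log T}$. Spreading a given number of audits over a longer block keeps their signal intact, while a residual of bounded total energy affects them less. This is what removes the logarithm.

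## 4 Regret Analysis

Define the effective variances

$$
v_T=\sigma^2+L^2\min\left\{B^2,\frac{\sigma^2}{\sqrt{n\min(n,T)}}\right\},
\qquad
v_\infty=\sigma^2+L^2\min\left\{B^2,\frac{\sigma^2}{n}\right\},
$$

and put

$$
\Psi(\Delta)=\min\left\{\Delta T,\ \sqrt{Tv_T}+\min\{BL,\Delta r\}\right\},
\qquad
\ell_T=\bigl(\log\log(T+16)\bigr)^3\ge1 .
$$

The expression in the informal theorem is within a universal factor of $\Psi(\Delta)$. Note that $Tv_T$ is nondecreasing in $T$.

**Theorem 4.1 (Minimax regret).** *Under Assumption 2.1, the following hold for every $T\ge1$.*

*(a) SCA satisfies $R(T)\le C\bigl(\Psi(|\tau^*|)+|\tau^*|\ell_T\bigr)$.*

*(b) For every $\Delta>0$ and every design, even one that knows $(T,r,B,L,\sigma,\Delta)$, some instance with $|\tau^*|\le\Delta$ has $R(T)\ge\Psi(\Delta)/240$.*

*Consequently, the minimax regret is $\Theta(\Psi(\Delta))$ whenever $\Delta\ell_T\le\sigma\sqrt T$.*

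**Theorem 4.2 (Fixed effect).** *Under Assumption 2.1, the following hold for every $T\ge1$.*

*(a) If $|\tau^*|=\delta>0$, SCA satisfies*

$$
R(T)\le C\left[\Bigl(\delta+\frac{v_\infty}{\delta}\Bigr)\log(eT)+L(B+\sigma)\sqrt{\log(eT)}\right].
$$

*(b) For every $0<\delta\le\sigma$ and every design, some instance with $|\tau^*|=\delta$ has*

$$
R(T)\ge c\min\left\{\delta\sqrt T,\ \frac{v_\infty}{\delta}\log T\right\}.
$$

In the standard regime, $L^2=O(r)$ and $r\le\sqrt{n\min(n,T)}$, so $v_\infty\le v_T=O(\sigma^2)$. Theorem 4.1(a) then gives

$$
R(T)=O\bigl(\sigma\sqrt T+B\sqrt r+|\tau^*|\ell_T\bigr)=O(\sqrt T).
$$

This section proves the two upper bounds. Theorem 4.1(b) is proved in Section 5, and Theorem 4.2(b) in Appendix A.

### 4.1 Proof Architecture for the Upper Bounds

Regret is zero if $\tau^*=0$, so let $\delta=|\tau^*|>0$ and $s^*=\operatorname{sign}\tau^*$. For the analysis, set $z_t=0$ after epoch $T$ and let SCA run forever. This does not change $R(T)$.

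The proof rests on two facts: every stage is cheap, and a large enough stage is likely to be the last.

**Proposition 4.3 (Cost of a stage).** *Given the history at the start of stage $m$, the expected number of suboptimal actions in that stage is at most $4m$.*

**Proposition 4.4 (Length of a stage).** *Let*

$$
\begin{aligned}
m_1&=\ell_T+\frac{\sqrt{Tv_T}}{\delta}+\min\Bigl\{\frac{BL}{\delta},r\Bigr\},\\
m_2&=\Bigl(1+\frac{v_\infty}{\delta^2}\Bigr)\log(eT)+\frac{L(B+\sigma)\sqrt{\log(eT)}}{\delta}.
\end{aligned}
$$

*There is a universal $C_1\ge512$ with the following property. If $m\ge C_1\min(m_1,m_2)$, then, given the history at its start, stage $m$ lasts at least $T$ epochs with probability at least $3/4$.*

Let $\bar m$ be the least power of two that is at least $C_1\min(m_1,m_2)$. The sizes of the earlier stages sum to less than $\bar m$. By Proposition 4.4, stage $2^i\bar m$ starts by epoch $T$ with probability at most $4^{-i}$. Proposition 4.3 now gives

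$$
R(T)\le4\delta\Bigl(\bar m+\sum_{i\ge0}2^i\bar m\,4^{-i}\Bigr)
=12\delta\bar m\le24C_1\delta\min(m_1,m_2).
$$

The bound with $m_1$, together with $R(T)\le\delta T$, proves Theorem 4.1(a). The bound with $m_2$ proves Theorem 4.2(a).

### 4.2 Bounding the Cost and Length of a Stage

We use three lemmas about a single block. Write $\mathbb E_\circ$ and $\mathbb P_\circ$ for conditioning on the history before the block. This history fixes the block's position, length and assignment probabilities.

Let $Z\in\mathbb R^{M\times r}$ hold the block's factors, and put $b=Z\lambda^*+\epsilon^0$, so that $y=b+\tau^*a$. Under $\mathbb P_\circ$ the block's noise has its original law, and $a$ is independent of $(P,b)$.

**Lemma 4.5 (Misleading evidence).** *The function $S(\theta)$ is nonincreasing, and $\mathbb E_\circ(-s^*S)_+^2\le1$. If $p=1/2$, then also*

$$
\mathbb E_\circ e^{xS(\tau^*)}\le e^{x^2/2}\quad(x\in\mathbb R),
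\qquad
\mathbb E_\circ e^{(-s^*S)_+^2/4}\le\sqrt2 .
$$

**Lemma 4.6 (Correct evidence).** *Let $N=pM$ and $V\ge\mathbb E_\circ\|Pb\|^2$. For $1\le u\le M/128$,*

$$
\mathbb P_\circ\bigl(s^*S<\sqrt u\bigr)\le\frac{16}{N}+\frac{1280\,uV}{\delta^2NM}.
$$

**Lemma 4.7 (Residual energy).**

$$
\mathbb E_\circ\|Pb\|^2\le C\bigl(Mv_M+B^2L^2\,\mathbf 1\{M<4r\}\bigr).
$$

Only the last lemma uses the factor structure. We first deduce the propositions.

**Proof of Proposition 4.3.** Block 0, together with the audits made when the leader is correct, contributes at most

$$
\sum_{j\ge0}\frac{m}{2(j+1)^2}\le m
$$

suboptimal actions in expectation.

When the leader is wrong, we charge every epoch after block 0. Set $W_j=0$ once the stage has ended. On $\{s\ne s^*\}$ we have $|S_0|=(-s^*S_0)_+$ and $(sS_j)_+=(-s^*S_j)_+$. Lemma 4.5 therefore gives

$$
\mathbb E[W_1\mathbf 1\{s\ne s^*\}]\le\sqrt2,
\qquad
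\mathbb E[W_{j+1}\mathbf 1\{s\ne s^*\}]\le\tfrac12\mathbb E[W_j\mathbf 1\{s\ne s^*\}]\quad(j\ge1),
$$

conditionally on the history at the start of the stage. The expected charge is at most $2\sqrt2\,m$, and $1+2\sqrt2<4$. $\square$

**Proof of Proposition 4.4.** Suppose first that $m\ge C_1m_1$. Let $w_0=1$ and $w_j=2^{(3/2)^{j-1}}$ for $j\ge1$. Let $J$ be the least index with $w_J\ge T$. Then $J^3\le C\ell_T$.

Call block $j$ *good* if $s^*S_j\ge2W_j^{1/4}$, and *bad* otherwise. If block 0 is good, then $s=s^*$ and $W_1\ge2$. If blocks $0,\dots,j$ are good and $j\ge1$, then

$$
W_{j+1}\ge\lfloor2W_j^{3/2}\rfloor\ge W_j^{3/2}.
$$

Hence block $j$ is run, with $W_j\ge w_j$, whenever all earlier blocks are good. A stage shorter than $T$ must therefore have a first bad block $j$, with $j<J$ and $m\le M_j<T$.

For any block with length in this range, Lemma 4.7 permits the choice

$$
V=C\bigl(Tv_T+B^2L^2\mathbf 1\{m<4r\}\bigr).
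$$

The event that all blocks before $j$ are good and $M_j<T$ is determined before block $j$ starts. On this event, apply Lemma 4.6 with $u=4\sqrt{W_j}$, which is admissible because $m\ge512$. Summing over $j$, the stage is shorter than $T$ with probability at most

$$
\sum_{j<J}\left[\frac{32(j+1)^2}{m}+\frac{10240\,(j+1)^2\,V}{\delta^2m^2\sqrt{w_j}}\right]
\le\frac{32J^3}{m}+\frac{CV}{\delta^2m^2}.
$$

Here we used $\sum_j(j+1)^2/\sqrt{w_j}<\infty$. The condition $m\ge C_1m_1$ implies $m\ge C_1\ell_T$ and $\delta m\ge C_1\sqrt{Tv_T}$. It also implies that either $m\ge4r$ or $\delta m\ge C_1BL$. The probability is thus at most $C/C_1$.

Now suppose that $m\ge C_1m_2$. Considering $m\ge n$ and $m<n$ separately shows that $mv_m\le mv_\infty+L^2\sigma^2$. Apply Lemma 4.6 to block 0 with

$$
u=4\log(eT),\qquad V=C\bigl(mv_\infty+L^2(B+\sigma)^2\bigr).
$$

This is admissible because $m\ge512\log(eT)$, and the failure probability is again at most $C/C_1$. On success, $W_1\ge\lfloor eT\rfloor\ge T$, so block 1 alone lasts at least $T$ epochs.

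A sufficiently large $C_1$ handles both cases. $\square$

It remains to prove the lemmas. Write $\bar a=a-\mathbb E_\circ a$. Since $P\mathbf 1=0$, we have $Pa=P\bar a$.

**Proof of Lemma 4.5.** The number $-\sqrt{p(1-p)}\,S(\theta)$ is a subgradient at $\theta$ of the convex function $\theta\mapsto\|Py-\theta Pa\|$. This includes points where the function vanishes. Hence $S(\theta)$ is nonincreasing. It follows that $s^*S\ge s^*S(\tau^*)$, and so

$$
(-s^*S)_+\le|S(\tau^*)|.
$$

Next,

$$
S(\tau^*)=\frac{\langle\bar a,\ Pb/\|Pb\|\rangle}{\sqrt{p(1-p)}},
$$

where the second vector has norm at most 1 and is independent of $\bar a$. Thus $\mathbb E_\circ S(\tau^*)^2\le1$.

For $p=1/2$ this is a weighted sum of independent signs, which gives the bound on its moment generating function. With an independent $G\sim\mathcal N(0,1)$,

$$
\mathbb E_\circ e^{S(\tau^*)^2/4}=\mathbb E_\circ e^{GS(\tau^*)/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2 .
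\qquad\square
$$

**Proof of Lemma 4.6.** Let $Q=\|Pa\|^2=\bar a^\top P\bar a$. Given $P$, its mean is $\mu=p(1-p)\operatorname{tr}P\ge N/4$. Its conditional variance is

$$
\sum_tP_{tt}^2\operatorname{Var}(\bar a_t^2)+2p^2(1-p)^2\sum_{t\ne k}P_{tk}^2
\le p(1-p)\sum_{t,k}P_{tk}^2=\mu,
$$

because $|\bar a_t|\le1$. Also, $\mathbb E_\circ\langle a,Pb\rangle^2\le pV$. By the Chebyshev and Markov inequalities, the three events

$$
Q\ge\frac N8,\qquad
|\langle a,Pb\rangle|\le\frac{\delta N}{16},\qquad
\|Pb\|^2\le\frac{\delta^2NM}{1024u}
$$

fail with probabilities at most $16/N$, $256V/(\delta^2NM)$ and $1024uV/(\delta^2NM)$, respectively.

When all three hold, $s^*\langle a,Py\rangle\ge\delta Q/2>0$ and $\|Py\|^2\le2\delta^2Q+2\|Pb\|^2$. Therefore $s^*S>0$ and

$$
\frac1{S^2}\le\frac{8p}{Q}+\frac{8p\|Pb\|^2}{\delta^2Q^2}
\le\frac{64}{M}+\frac{512\|Pb\|^2}{\delta^2NM}\le\frac1u .
\qquad\square
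$$

**Proof of Lemma 4.7.** We use the following covariance bound (Vershynin, 2018, Theorem 4.7.1). If $G$ is a $k\times M$ matrix of independent standard Gaussians, then

$$
\mathbb E\|G^\top G/k-I\|\le C\bigl(\sqrt{M/k}+M/k\bigr).
\tag{2}
$$

Write $Y=\Lambda Z^\top+E$, and let $\Pi$ project onto the column space of $\Lambda Z^\top$. This space is fixed under $\mathbb P_\circ$ and has dimension at most $M$. So $\|\Pi E\|/\sigma$ is distributed as the norm of a submatrix of an $M\times M$ standard Gaussian matrix, and (2) gives $\mathbb E_\circ\|\Pi E\|^2\le C\sigma^2M$. Define

$$
A=\frac{Y^\top Y}{n}-\sigma^2I,
\qquad
\eta=\frac{2\|\Pi E\|^2}{n}+\Bigl\|\frac{E^\top E}{n}-\sigma^2I\Bigr\|.
$$

Another use of (2) shows that $\mathbb E_\circ\eta\le C\sigma^2M/\sqrt{n\min(n,M)}$.

For a unit vector $x$, the identity $\Lambda^\top\Lambda=nI$ gives

$$
\bigl|x^\top Ax-\|Z^\top x\|^2\bigr|
\le\frac{2\|Z^\top x\|\,\|\Pi E\|}{\sqrt n}+\Bigl\|\frac{E^\top E}{n}-\sigma^2I\Bigr\|
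\le\tfrac12\|Z^\top x\|^2+\eta .
$$

That is,

$$
\tfrac12ZZ^\top-\eta I\preceq A\preceq\tfrac32ZZ^\top+\eta I.
\tag{3}
$$

Let $\nu$ be the $(M/4+1)$th largest eigenvalue of $ZZ^\top$. This matrix has trace at most $MB^2$ and rank at most $r$, so $\nu\le4B^2\mathbf 1\{M<4r\}$.

A unit vector $x$ in the range of $P$ is orthogonal to the top $M/4$ eigenvectors of $A$. The upper bound in (3) and monotonicity of eigenvalues give $x^\top Ax\le\frac32\nu+\eta$. The lower bound in (3) then gives $\|Z^\top x\|^2\le3\nu+4\eta$. Hence

$$
\|PZ\|^2\le\min\{MB^2,\ 3\nu+4\eta\}\le3\nu+\min\{MB^2,4\eta\}.
$$

Finally, $\epsilon^0$ is independent of $P$, so

$$
\mathbb E_\circ\|Pb\|^2\le\sigma^2M+L^2\,\mathbb E_\circ\|PZ\|^2.
$$

Substituting the bounds on $\nu$ and $\mathbb E_\circ\eta$ proves the lemma. $\square$

## 5 Lower Bounds

We now prove Theorem 4.1(b). Dividing outcomes, factors and effects by $\sigma$, we may assume $\sigma=1$. We set all pre-treatment factors to zero, so the length of the pre-treatment period is irrelevant.

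Our instances may have rank below $r$. The bounds on the supremum of the regret persist if one insists on exact rank $r\le\min(n,T)$. Indeed, full-rank factor matrices are dense, and Gaussian noise makes regret continuous in the factors. A rotation of $\mathbb R^r$, which preserves all norms, then puts the instance in the canonical form of Farias et al.

### 5.1 From Information to Regret

We draw the factors and loadings from a prior that does not depend on the effect $\tau$. Fix $d\le T$, and let $a$ and $Y$ be the actions and donor outcomes of the first $d$ epochs. Let $\omega$ contain the design's seed and the pre-treatment data.

Each construction specifies a hidden baseline $h\in\mathbb R^d$ in one of two ways:

- All factors vanish and $h_t=\epsilon^0_t$.
- We put $h_t=\langle\lambda^*,z_t\rangle$ and add the noise $\epsilon^0$ to $\omega$.

In both cases $(h,Y)$ is independent of $\omega$.

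**Lemma 5.1.** *Suppose $(h,Y)$ has a Lebesgue density $g$ that is continuously differentiable in $h$. Let $U=\langle a,\nabla_h\log g(h,Y)\rangle$. If $\mathbb E_\tau|U|\le1/\kappa$ for every $\tau$, then some instance with $|\tau^*|\le\Delta$ has*

$$
R(T)\ge\frac d4\min\{\Delta,\kappa/2\}.
$$

*Proof.* Put $x_t=h_t+\tau a_t$. The action $a_t$ is a measurable function of $\omega$, the earlier entries of $x$ and the earlier columns of $Y$. This function does not depend on $\tau$.

For fixed $(\omega,Y)$, the map $x\mapsto x-\tau a(\omega,x,Y)$ translates each coordinate by a function of the earlier ones. It is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Given $\omega$, the pair $(x,Y)$ therefore has density $f_\tau=g(x-\tau a,Y)$.

Since $g\ge0$, its gradient vanishes wherever $g$ does. Integrating over $(\omega,x,Y)$ thus gives $\int|\partial_\tau f_\tau|=\mathbb E_\tau|U|$. For $\delta=\min\{\Delta,\kappa/2\}$, the laws of $(\omega,x,Y)$ at $\pm\delta$ are within total variation distance

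$$
\frac12\int_{-\delta}^{\delta}\mathbb E_\tau|U|\,d\tau\le\frac12 .
$$

So $\mathbb P_\delta(a_t=0)+\mathbb P_{-\delta}(a_t=1)\ge1/2$ for each $t\le d$. The regret, averaged over the prior and the two signs, is at least $d\delta/4$. $\square$

Below, the $\xi_t$ are independent with density

$$
\phi(x)=\cos^2(\pi x/2)\,\mathbf 1\{|x|\le1\}.
$$

This density is continuously differentiable. Its score $\psi=\phi'/\phi$ has mean zero and variance $\pi^2$. In our constructions, $\xi_t$ is independent of $(\xi_1,\dots,\xi_{t-1},a_1,\dots,a_t)$, so

$$
\mathbb E_\tau\Bigl|\sum_{t\le d}a_t\psi(\xi_t)\Bigr|\le\pi\sqrt d .
\tag{4}
$$

### 5.2 Three Hard Families

**Outcome Noise.** Let all factors vanish, and take $d=T$. Then $U=-\sum_ta_t\epsilon_t^0$ has second moment at most $T$. Lemma 5.1 gives an instance with

$$
R(T)\ge\tfrac14\min\{\Delta T,\ \sqrt T/2\}.
\tag{5}
$$

**Unknown Treated Loadings.** Take $d=\min(r,T)$ and any admissible $\Lambda$. Let $z_t=Be_t$ for $t\le d$ and $z_t=0$ afterwards. Draw

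$$
\lambda^*=\frac{L}{\sqrt d}(\xi_1,\dots,\xi_d,0,\dots,0).
$$

Then $h_t=BL\xi_t/\sqrt d$, and $h$ is independent of $Y$. By (4), $\mathbb E_\tau|U|\le\pi d/(BL)$. Some instance therefore has

$$
R(T)\ge\tfrac14\min\{\Delta T,\ \Delta r,\ BL/(2\pi)\}.
\tag{6}
$$

**Unknown Donor Loadings.** Take $d=T$ and

$$
\beta^2=\min\Bigl\{B^2,\ \frac1{\sqrt{n\min(n,T)}}\Bigr\},
\qquad
\zeta_t=\beta\xi_t,\qquad z_t=\zeta_te_1,\qquad\lambda^*=Le_1 .
$$

Let the first column of $\Lambda$ consist of independent uniform signs $\gamma_1,\dots,\gamma_n$. Complete $\Lambda$ so that $\Lambda^\top\Lambda=nI$. Then $h=L\zeta$ and $Y_{it}=\gamma_i\zeta_t+\epsilon^i_t$.

Given $\zeta$, the rows $Y_i$ are independent. Each has density $e^{-\|\zeta\|^2/2}\cosh\langle\zeta,Y_i\rangle$ relative to the standard Gaussian law. Consequently,

$$
U=\frac1{L\beta}\sum_{t\le T}a_t\psi(\xi_t)+\frac1L\sum_{i\le n}D_{i,T},
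\tag{7}
$$

where

$$
D_{i,t}=\tanh\Bigl(\sum_{k\le t}\zeta_kY_{ik}\Bigr)\sum_{k\le t}a_kY_{ik}-\sum_{k\le t}a_k\zeta_k .
$$

The actions depend on all the donors, so the variables $D_{i,T}$ need not be independent. We show that they are nevertheless orthogonal.

Fix $\tau$. Let $\mathcal G_t$ be generated by $\omega$, all of $\zeta$, and the first $t$ columns of $Y$. Then $a_t$ is $\mathcal G_{t-1}$-measurable, and Bayes' rule gives

$$
\mathbb E[\gamma_i\mid\mathcal G_t]=\tanh\Bigl(\sum_{k\le t}\zeta_kY_{ik}\Bigr).
$$

Put $X_{i,t}=\sum_{k\le t}a_k\epsilon^i_k$. Since $\gamma_i\epsilon^i_k=\gamma_iY_{ik}-\zeta_k$,

$$
D_{i,t}=\mathbb E[\gamma_iX_{i,t}\mid\mathcal G_t].
\tag{8}
$$

The noise $\epsilon_t^i$ is independent of $(\gamma_i,\mathcal G_{t-1})$, so (8) shows that $D_{i,t}$ is a martingale started at zero. Given $\mathcal G_{t-1}$, its increment depends only on $Y_{it}$, and $Y_{1t},\dots,Y_{nt}$ are conditionally independent. Hence $\mathbb E[D_{i,T}D_{i',T}]=0$ for $i\ne i'$.

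Next we bound each second moment. Jensen's inequality in (8) gives $\mathbb ED_{i,T}^2\le T$. When $\vartheta:=T\beta^2\le1$, more is true. Using $\|\zeta\|^2\le\vartheta$ and $|\tanh x|\le\min(1,|x|)$, we have

$$
|D_{i,T}|\le|X_{i,T}|\,|\langle\zeta,Y_i\rangle|+2\sqrt{T\vartheta}.
$$

Expanding one step gives $\mathbb EX_{i,t}^4\le\mathbb EX_{i,t-1}^4+6(t-1)+3$, so $\mathbb EX_{i,T}^4\le3T^2$. The variable

$$
\langle\zeta,Y_i\rangle=\gamma_i\|\zeta\|^2+\langle\zeta,\epsilon^i\rangle
$$

has fourth moment at most $(1+3^{1/4})^4\vartheta^2$. The Cauchy–Schwarz and Minkowski inequalities now yield

$$
(\mathbb ED_{i,T}^2)^{1/2}\le\bigl(3^{1/4}(1+3^{1/4})+2\bigr)\sqrt{T\vartheta}\le6\sqrt{T\vartheta}.
$$

Combining the two bounds with orthogonality,

$$
\mathbb E\Bigl(\sum_iD_{i,T}\Bigr)^2\le36\,nT\min(1,T\beta^2)\le\frac{36T}{\beta^2}.
$$

The last step uses $n\beta^2\le1$ when $n\le T$, and $nT\beta^4\le1$ when $n>T$. By (4) and (7), $\mathbb E_\tau|U|\le10\sqrt T/(L\beta)$. Lemma 5.1 gives an instance with

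$$
R(T)\ge\tfrac14\min\{\Delta T,\ L\beta\sqrt T/20\}.
\tag{9}
$$

**Proof of Theorem 4.1(b).** The bounds (5), (6) and (9) are at least $\frac1{80}\min\{\Delta T,x\}$, for $x=\sqrt T$, $x=\min\{BL,\Delta r\}$ and $x=L\beta\sqrt T$, respectively. The largest of these three values is at least a third of their sum. Since $\sqrt{Tv_T}\le\sqrt T+L\beta\sqrt T$, one of the instances has regret at least $\Psi(\Delta)/240$. $\square$

## 6 Inference

Fix $\alpha\in(0,1)$. Once block 0 of the $k$th stage is complete, use its statistic (1) to form

$$
I_k=\Bigl\{\theta:\ |S(\theta)|\le\sqrt{2\log\bigl(2k(k+1)/\alpha\bigr)}\Bigr\}.
$$

**Proposition 6.1.** *Each $I_k$ is an interval, possibly unbounded. With probability at least $1-\alpha$, every interval that is formed contains $\tau^*$.*

*Proof.* The first claim follows from monotonicity of $S(\theta)$. By the moment generating function bound in Lemma 4.5, the probability that $I_k$ is formed and misses $\tau^*$ is at most $\alpha/(k(k+1))$. Neither part of that lemma needs $\tau^*\ne0$. Summing over $k$ completes the proof. $\square$

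These intervals stop shrinking when no new stage begins. For precise estimates of positive effects, Farias et al. report the usual synthetic control estimate if treatment occupies at least half of the epochs, and zero otherwise. They use Markov's inequality to bound the probability of taking the wrong branch by $2R(T)/(T|\tau^*|)$. For a fixed nonzero effect, their regret bound makes this $\tilde O(T^{-1/2})$. Under SCA, Theorem 4.2(a) makes it $O(\log T/T)$.

## 7 Limitations and Open Directions

*Very Large Effects.* Our bounds differ by the additive term $\Delta\ell_T$. This can matter only when $\Delta>\sigma\sqrt T/\ell_T$, and we have not determined the exact rate throughout that range.

*Constants and Practice.* The constants in the upper bounds are large, and we report no numerical experiments. Our results concern SCA and leave open whether SCTS itself admits a better analysis.

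*Structure Across Time.* The factors are arbitrary but do not react to treatment, and treatment has no carry-over. Our lower bounds also allow the pre-treatment period to be uninformative. If that period resembled the experiment, it could reduce the two learning costs. Quantifying this reduction remains open.

## Appendix A: Proof of Theorem 4.2(b)

Rescale so that $\sigma=1$ and $\delta\le1$. Let $\beta=\min\{B,n^{-1/2}\}$, so that $v_\infty=1+L^2\beta^2$. Fix an admissible $\Lambda$ with first column $\mathbf 1$, and put $\lambda^*=Le_1$. Pre-treatment factors are zero. For $t\ge1$, let $z_t=\zeta_te_1$, where the $\zeta_t$ are i.i.d. in $[-\beta,\beta]$.

We compare the effects $\pm\delta$. The law of one epoch's observations under action 0 is the same for both. Let $F^\pm$ be the two laws under action 1. We choose the distribution of $\zeta_t$ so that

$$
D:=\mathrm{KL}(F^-\|F^+)\le C\delta^2/v_\infty .
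\tag{10}
$$

If $L\beta\le2$, take $\zeta_t=0$. Then $D=2\delta^2$ and $v_\infty\le5$, so (10) holds.

Otherwise, let $K=\lfloor L\beta/(2\delta)\rfloor\ge1$. Give the value $\zeta_t=2\delta k/L$ probability

$$
\rho_k=(K+1-|k|)^2/H,\qquad |k|\le K,
$$

where the normalizer satisfies $H\ge K^3/3$. Put $\rho_{K+1}=0$. Let $G_k^\pm$ be the Gaussian law with identity covariance, treated mean $2\delta k\pm\delta$, and donor mean $(2\delta k/L)\mathbf 1$. Then $F^\pm=\sum_k\rho_kG_k^\pm$.

The laws $G_k^-$ and $G_{k-1}^+$ have the same treated mean. This suggests shifting the labels of $F^+$ by one. Define

$$
\rho'_{-K}=\rho'_{-K+1}=\frac1{2H},
\qquad
\rho'_k=\rho_{k-1}\quad(-K+2\le k\le K+1),
$$

so that

$$
F^+=\sum_{k=-K}^{K+1}\rho'_k\,G^+_{\max(k-1,-K)} .
$$

Every $k$ in this range satisfies $(\rho_k-\rho'_k)^2/\rho'_k\le25/H$. The first two values are $1/(2H)$ and $49/(2H)$, and the others have the form $(2i\pm1)^2/(i^2H)$ with $i\ge1$. Also,

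$$
\mathrm{KL}(G_k^-\|G_{k-1}^+)=\frac{2n\delta^2}{L^2}\le\frac1{2K^2},
\qquad
\mathrm{KL}(G_{-K}^-\|G_{-K}^+)=2\delta^2\le2 .
$$

Revealing the label can only increase the divergence. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ therefore give

$$
D\le\frac{25(2K+2)}{H}+\frac1{2K^2}+\frac2H\le\frac C{K^2}.
$$

Since $K\ge L\beta/(4\delta)$ and $v_\infty\le\frac54L^2\beta^2$, this proves (10).

Let $R_\pm$ be the regrets at $\pm\delta$, averaged over the factors, and let $\mathbb P_\pm$ be the corresponding laws of the observed history. By the chain rule,

$$
\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=D\,\mathbb E_-\sum_{t\le T}a_t=DR_-/\delta .
$$

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that, for any event $\mathcal A$,

$$
\mathbb P_-(\mathcal A)+\mathbb P_+(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_-\|\mathbb P_+)} .
$$

Taking $\mathcal A=\{a_t=1\}$ and summing over $t$ gives

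$$
R_-+R_+\ge\frac{\delta T}{2}e^{-DR_-/\delta}.
$$

If $DR_-/\delta\le\frac12\log T$, then $\max(R_-,R_+)\ge\delta\sqrt T/4$. Otherwise, (10) gives $R_-\ge c\,v_\infty\log T/\delta$. In either case, some deterministic factor sequence has regret at least the average. $\square$
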